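\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\newcommand{\lo}{\multimap}
\newcommand{\ot}{\otimes}
\newcommand{\LG}{\mathcal L(\Gamma)}
\newcommand{\Rel}{\mathcal R}
\newcommand{\IHm}{\mathrm{IHSB}^{-}}
\newcommand{\IHp}{\mathrm{IHSB}^{+}}

\title{Which Syllogistics Fit into Linear Logic,\\ and Which into the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the syllogistics whose sentences say that every individual satisfies, or that some individual violates, one of finitely many Boolean conditions on terms. We prove that such a syllogistic has a sound and complete schematic reading in multiplicative linear logic, with auxiliary atoms allowed and each sentence used a bounded number of times, if and only if its conditions are all Horn, all dual Horn, all bijunctive or all affine. No complexity-theoretic hypothesis is needed. Under the same bound on reuse, we classify the syllogistics whose refutations can be drawn without crossings along a line, and those whose refutations can be so drawn in the plane. We also determine which of the six fragments of Pratt-Hartmann and Moss have such a reading.
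\end{abstract}

\section{Introduction}
Pagnan~\cite{Pagnan} compared three accounts of the syllogisms of Aristotle and De Morgan: validity, provability in the multiplicative system RLL of rudimentary linear logic, and provability in a calculus of one-dimensional diagrams. He proposed to look for a two-dimensional calculus covering more general schemes of reasoning. In this paper we determine how far each account can be carried when the number of premises is arbitrary and the sentence forms are given by any finite set $\Gamma$ of Boolean relations.

A \emph{reading} translates each sentence form by finitely many formula schemes. It may use auxiliary atoms, and it treats an argument by refuting the premises together with the contradictory of the conclusion. Our main theorem says that a sound and complete reading with bounded reuse of sentences exists exactly when $\Gamma$ belongs to one of Schaefer's four classes: Horn, dual Horn, bijunctive, affine. In those cases there is a reading with one formula for each sentence, used exactly once. In all other cases every sound and complete reading needs $\Omega(\log N)$ uses of some sentence on some set of at most $N$ sentences. Thus linear logic draws, unconditionally, the boundary which complexity theory draws if $\mathrm P\neq\mathrm{NP}$.

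Diagrams stop earlier. By a diagram we mean a graph of copies of sentences in which a term passes from one copy to another only along an edge. With bounded reuse and no crossings, one dimension suffices exactly for the bijunctive $\Gamma$, which have the expressive means of De Morgan's syllogistic, and for two degenerate families. Two dimensions suffice exactly for the bijunctive $\Gamma$ and the two families known as $\IHm$ and $\IHp$. The following table gives some instances, always with bounded reuse.
\begin{center}\small
\begin{tabular}{|l|c|c|c|}
\hline
Sentence forms, with their contradictories & line & plane & RLL\\
\hline
Aristotle's or De Morgan's & yes & yes & yes\\
Aristotle's and ``Nothing is $A$, $B$ and $C$'' & no & yes & yes\\
Aristotle's and ``Each $A$ which is $B$ is $C$'' & no & no & yes\\
``The $A$ are those which are $B$ or $C$, not both'' & no & no & yes\\
Aristotle's and ``Each $A$ is $B$ or $C$'' & no & no & no\\
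\hline
\end{tabular}
\end{center}

\subsection{Structure of the paper}
Sections~\ref{context} and~\ref{motivation} discuss earlier work and the choice of definitions. Section~\ref{prelim} introduces the syllogistics. Readings are constructed in section~\ref{readings} and excluded in section~\ref{none}, which contains the main theorem~\ref{main}. Section~\ref{diagrams} treats diagrams and proof-nets, in theorems~\ref{plane} and~\ref{line}. Section~\ref{relational} treats sentences with transitive verbs.

\section{Contextualization}\label{context}
The closest earlier results are those of Abrusci~\cite{Abrusci} and Pagnan~\cite{Pagnan}. They read the categorical propositions as $A\lo B$, $A\lo B^\bot$, $A\ot B$, $A\ot B^\bot$, and study syllogisms in three terms. Abrusci characterizes the first figure by the absence of crossings in proof-nets. Both authors examine a particular reading, whereas our negative results concern all readings.

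Schaefer's classes come from~\cite{Schaefer}. Since multiplicative provability is in NP, the negative half of our main theorem would follow from $\mathrm{NP}\neq\mathrm{coNP}$. Das and Stra\ss burger~\cite{DS} use that hypothesis to exclude complete linear rewriting systems for Boolean logic. We avoid it by a fooling-set argument of the kind used in communication complexity~\cite{KN}, a subject linked to interpolation by Kraj\'\i\v cek~\cite{Krajicek}. Akbar Tabatabai and Jalali~\cite{ATJ} prove unconditional lower bounds for linear logic, but these concern the size of proofs of specific formulas. If translations need not be schematic, they exist very widely, see Je\v r\'abek~\cite{Jerabek}. Our positive half starts from the known correspondence between Petri nets and linear Horn implications, see Kanovich~\cite{Kanovich}.

Lemon and Pratt~\cite{LP} found a geometric obstruction to one particular system of diagrams for syllogisms. Our notion of diagram combines two other ideas: Szeider's refutation of a formula by an unsatisfiable homomorphic preimage~\cite{Szeider}, and the planarity of hypergraphs of Johnson and Pollak~\cite{JP}. The hard examples for the plane are standard in the study of resolution~\cite{U87,U11}. Finally, Pratt-Hartmann and Moss~\cite{PHM} compare extended syllogistics by their complexity and by the existence of finite systems of rules.

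\section{Motivation}\label{motivation}
The four categorical formulas do not cover all valid arguments. From ``Each $A$ is $B$'' and ``Each $A$ is non-$B$'' it follows that each $A$ is $C$. The corresponding sequent is unprovable however often the premises are repeated, because $C$ occurs in it only once. Such a failure might be due to the translation or to linear logic itself. To tell the two apart, one has to admit every schematic translation.

One restriction has to stay. If a sentence could be used without limit, contraction could be restored by counting $A\lo A\ot A$ among its translations. We therefore ask for a bound on reuse which is independent of the argument.

For diagrams we keep the feature on which Pagnan's calculus rests: two sentences interact only where their terms are visibly joined. We put no restriction on the rules applied afterwards, except soundness. The negative results then do not depend on a choice of rules.

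\section{Preliminaries on syllogistics}\label{prelim}
Throughout, $\Gamma$ is a finite non-empty set of Boolean relations of positive arity. Term-variables are called \emph{terms} for short, and sets of sentences are finite. Implicit constants may depend on the language and on the reading under discussion.

\begin{definition}
For every $k$-ary $R\in\Gamma$ and every list $\vec A$ of $k$ terms, not necessarily distinct, the syllogistic $\LG$ has a \emph{universal} sentence $\forall R(\vec A)$ and a \emph{particular} sentence $\exists\neg R(\vec A)$. Each is the \emph{contradictory} of the other. Their \emph{matrices} are the propositional conditions $R(\vec A)$ and $\neg R(\vec A)$. A model is a non-empty set with a subset for each term, so that each individual determines a Boolean valuation of the terms. A universal (particular) sentence is true if every (some) individual satisfies its matrix.
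\end{definition}

An argument is valid exactly when its premises and the contradictory $\overline C$ of its conclusion $C$ are inconsistent. So we work with inconsistent sets.

\begin{lemma}\label{cons}
Let $U$ be the conjunction of the matrices of the universal sentences in $\Sigma$. Then $\Sigma$ is consistent if and only if $U$ is satisfiable and remains so when the matrix of any one particular sentence of $\Sigma$ is added.
\end{lemma}
\begin{proof}
Necessity is clear. For sufficiency, take the valuations satisfying $U$ as individuals.
\end{proof}

\begin{definition}
The set $\Gamma$ has one of the following properties if each of its relations is a conjunction of conditions of the kind indicated.
\begin{itemize}
\item[-] \emph{Horn} (\emph{dual Horn}): clauses with at most one positive (negative) literal.
\item[-] \emph{bijunctive}: clauses with at most two literals.
\item[-] \emph{affine}: linear equations modulo $2$.
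\item[-] $\IHm$: clauses $x$, $\neg x\vee y$ and $\neg x_1\vee\dots\vee\neg x_q$.
\item[-] $\IHp$: clauses $\neg x$, $\neg x\vee y$ and $x_1\vee\dots\vee x_q$.
\end{itemize}
It is \emph{Schaefer} if it is Horn, dual Horn, bijunctive or affine. It is \emph{degenerate} if it is $\IHm$ or $\IHp$ without the use of the clauses $\neg x\vee y$.
\end{definition}

\begin{example}
The traditional syllogistic is given by $\neg x\vee y$ and $\neg x\vee\neg y$. Adding $x\vee y$ gives De Morgan's.
\end{example}

We say that $\Gamma$ \emph{defines} a relation if the latter is an existentially quantified conjunction of relations of $\Gamma$, applied to variables and to the constants $0,1$. We need the following known facts.

\begin{theorem}\label{post}
(i) If $\Gamma$ is not Schaefer, it defines every Boolean relation.

(ii) If $\Gamma$ is neither bijunctive, nor $\IHm$, nor $\IHp$, then it defines $x\wedge y\to z$, or it defines $z\to x\vee y$, or it defines both $x+y+z=0$ and $x+y+z=1$.
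\end{theorem}
\begin{proof}
Point (i) is in~\cite{Schaefer}. The hypothesis of (ii) says that none of majority, $x\wedge(y\vee z)$ and $x\vee(y\wedge z)$ preserves $\Gamma$, see~\cite{CKZ}. By Post's classification~\cite{Post}, the idempotent operations preserving $\Gamma$ then all lie in the clone generated by one of $x\wedge y$, $x\vee y$, $x+y+z$. By Geiger's theorem~\cite{Geiger}, every relation preserved by that operation is definable with the help of equality. The relations listed have no constant coordinate and no two identical coordinates, so equalities can be removed by substitution.
\end{proof}

The next lemma supplies the constants $0,1$ inside the syllogistic.

\begin{lemma}\label{constants}
Suppose that some $R\in\Gamma$ is neither empty nor full. There is a set $K$ of sentences in two terms $Z_0,Z_1$, whose matrices are true at $Z_0=0$, $Z_1=1$, with the following property. For every set $V$ of universal sentences, $K\cup V$ is consistent if and only if the matrices of $V$ have a common solution with $Z_0=0$, $Z_1=1$.
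\end{lemma}
\begin{proof}
Choose $t\notin R$. Let $K$ consist of $\exists\neg R(Z_{t_1},\dots,Z_{t_k})$ and of all $\forall T(Z_{s_1},\dots,Z_{s_j})$ with $T\in\Gamma$ and $s\in T$. A solution as in the statement gives a one-element model. Conversely, let $\alpha$ be the valuation of a witness of the particular sentence, and put $u(b)=\alpha(Z_b)$. Then $u$ preserves all relations of $\Gamma$, and $u(t)\notin R$. As $R$ is not empty, $u$ is not constant. Hence $u\circ u$ is the identity, and $u\circ\alpha$ is the required solution.
\end{proof}

\begin{notation}\label{cnf}
We write $A^1,A^0$ for the literals $A,\neg A$, and $\bar l$ for the complement of $l$. When $\Gamma$ is in one of the classes above, we fix a presentation of each relation of the corresponding kind. Clauses are non-empty lists of literals. In the bijunctive case each relation has at least one clause, and each clause has exactly two entries, possibly equal or complementary. \emph{Propagation} from a set $L$ of literals repeatedly adds an entry of a clause when the complements of all its other entries are present. A \emph{conflict} is a pair $A^0,A^1$.
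\end{notation}

The following is standard; the argument for (ii) is that of~\cite{EIS}.

\begin{lemma}\label{prop}
(i) If $U$ is Horn or dual Horn and $U\wedge L$ is unsatisfiable, propagation from $L$ reaches a conflict.

(ii) The same holds for bijunctive $U$, provided $U$ is satisfiable. If a bijunctive $U$ is unsatisfiable, there is a term $A$ of $U$ such that propagation reaches a conflict both from $\{A^0\}$ and from $\{A^1\}$.
\end{lemma}
\begin{proof}
Let $M\supseteq L$ be closed under propagation and without conflict. In the Horn case, making $A$ true exactly when $A^1\in M$ satisfies $U\wedge L$; the dual case is symmetric. In the bijunctive case $M$ satisfies every clause which mentions one of its terms. So overwriting a valuation by $M$ makes those clauses true and does not affect the others. Applied to a solution of $U$, this proves the first claim of (ii). If every term occurred in some such $M$, successive overwritings would satisfy all of $U$, which proves the second.
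\end{proof}

\section{Readings in Rudimentary Linear Logic}\label{readings}
The formulas of RLL are built from atoms by $\ot$ and $\lo$, the former binding more tightly. Antecedents are multisets. The axioms are $G\vdash G$, and the rules are
\[
\frac{\Delta,G,H\vdash J}{\Delta,G\ot H\vdash J}\quad
\frac{\Delta\vdash G\quad\Theta\vdash H}{\Delta,\Theta\vdash G\ot H}\quad
\frac{\Delta\vdash G\quad\Theta,H\vdash J}{\Delta,\Theta,G\lo H\vdash J}\quad
\frac{\Delta,G\vdash H}{\Delta\vdash G\lo H}
\]
named $\ot$L, $\ot$R, $\lo$L, $\lo$R. Cut is admissible~\cite{GSS}, and axioms may be taken atomic. Provable sequents are intuitionistically valid when $\ot,\lo$ are read as $\wedge,\to$. As in~\cite{Pagnan}, $\bot$ is an ordinary atom.

The next definitions make sense for any \emph{language}, by which we mean a finite set of interpreted sentence forms whose places are filled by terms.

\begin{definition}
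A \emph{reading} uses finitely many \emph{constant} atoms and, for each term, a list of atoms of a fixed length belonging to that term alone. It consists of a \emph{goal} $F$, which is a formula in the constants, and of a finite set of formula schemes for each sentence form, built from the constants and the atoms of the terms in its places. Substitution gives a set $\rho(P)$ of formulas for each sentence $P$.

A \emph{refutation} of $\Sigma$ is a provable sequent $G_1,\dots,G_n\vdash F$ in which each $G_i$ is charged to some $P\in\Sigma$ with $G_i\in\rho(P)$. Its \emph{multiplicity} is the largest number of formulas charged to one sentence. The reading is
\begin{itemize}
\item[-] \emph{sound} if only inconsistent sets have refutations;
\item[-] \emph{bounded} if it is sound and, for some $\mu$, every inconsistent set has a refutation of multiplicity at most $\mu$;
\item[-] \emph{exact} if each $\rho(P)$ has a single element $P^\circ$ and, for every list $P_1,\dots,P_n$, the sequent $P_1^\circ,\dots,P_n^\circ\vdash F$ is provable if and only if the list is inconsistent.
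\end{itemize}
\end{definition}

An exact reading is bounded. In it, $P_1,\dots,P_n\therefore C$ is valid if and only if $P_1^\circ,\dots,P_n^\circ\vdash\overline C{}^{\,\circ}\lo F$ is provable, even when some premises are redundant.

\begin{remark}\label{twosided}
Translations which put the conclusion on the right, as in~\cite{Pagnan}, are covered. Take a new constant $f$ as goal, and let $\rho(P)$ consist of the translations of $P$ as a premise and of the formulas $G\lo f$, with $G$ a translation of $\overline P$ as a conclusion. Counting occurrences of $f$ shows that a refutation has the form $\Delta,G\lo f\vdash f$ with no $f$ in $\Delta$. Substituting $G$ for $f$ and cutting gives $\Delta\vdash G$; conversely $\lo$L leads back. So a sound and complete translation with bounded reuse gives a bounded reading.
\end{remark}

We obtain exact readings from a more permissive device.

\begin{definition}
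A \emph{product} is a non-empty tensor product of atoms, identified with a multiset. A \emph{transition} is a formula $X\lo Y$ with $X,Y$ products. \emph{Firing} it replaces a submultiset $X$ by $Y$, and a \emph{run} is a sequence of firings. A \emph{net} for a language consists of two products $I,O$ of constants and, schematically as above, a finite non-empty set of transitions for each sentence. It is \emph{adequate} if
\begin{itemize}
\item[(a)] $\Sigma$ is inconsistent whenever its transitions, fired any number of times, allow a run from $I$ to $O$;
\item[(b)] for some $\mu\geq1$, every inconsistent $\Sigma$ has such a run whose firings can be charged to sentences owning them, at most $\mu$ to each.
\end{itemize}
\end{definition}

\begin{lemma}[see~\cite{Kanovich}]\label{horn}
For a multiset $\Theta$ of transitions and products $X,Y$, the sequent $\Theta,X\vdash Y$ is provable if and only if some run from $X$ to $Y$ fires each member of $\Theta$ exactly once.
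\end{lemma}
\begin{proof}
A run gives a proof with one $\lo$L for each firing. Conversely, use induction on proofs of sequents with transitions and products on the left and a product on the right. The rule $\ot$L changes nothing, $\ot$R concatenates two runs, and $\lo$L concatenates two runs with one firing between them.
\end{proof}

The next proposition disposes of unused transitions without weakening, units or additives.

\begin{proposition}\label{exact}
A language with an adequate net has an exact reading.
\end{proposition}
\begin{proof}
Take a new constant $d$. For a transition $\tau=X\lo Y$ put
\[\tau'=d\lo d\ot X,\qquad \tau''=d\ot Y\lo d.\]
Let $P^\circ$ be the tensor product of $\mu$ copies of $\tau\ot\tau'\ot\tau''$ for each transition $\tau$ of $P$. Put
\[H=(I\lo O)\lo d\ot O,\qquad F=H\lo d\ot I.\]
Let $\Theta$ be the multiset of all the factors $\tau,\tau',\tau''$ of $P_1^\circ,\dots,P_n^\circ$. By the rules and cut, $P_1^\circ,\dots,P_n^\circ\vdash F$ is provable if and only if $\Theta,H\vdash d\ot I$ is.

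Suppose the list is inconsistent. Let $\Theta_1\subseteq\Theta$ consist of the transitions $X_i\lo Y_i$ fired in a run given by (b), and let $\Theta_2$ be the rest of $\Theta$. Then $\Theta_1\vdash I\lo O$ is provable. By $\lo$L and lemma~\ref{horn}, it suffices to fire all of $\Theta_2$ on the way from $d\ot O$ to $d\ot I$. As multisets, $O+\sum X_i=I+\sum Y_i$. So firing all $\tau'$ and then all $\tau''$, for $\tau$ in $\Theta_1$, leads to $d\ot I$. Each remaining triple can be fired in the order $\tau',\tau,\tau''$, with no total effect.

Conversely, suppose $\Theta,H\vdash d\ot I$ is provable. Transitions alone prove no product, as one sees by making all atoms false. Consider the last rule in a proof of $\Theta',H\vdash Z$, with $\Theta'\subseteq\Theta$ and $Z$ a product. It is not $\ot$R, since one premise would lack $H$. So it is $\lo$L. If it acts on a transition, its left premise must contain $H$ and is again of the form considered. Going upwards we therefore reach $\lo$L acting on $H$, with a left premise $\Theta_1\vdash I\lo O$. By cut and lemma~\ref{horn}, $\Theta_1$ gives a run from $I$ to $O$. The atom $d$ never appears in this run, so no $\tau'$ or $\tau''$ is fired. By (a) the list is inconsistent.
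\end{proof}

\begin{proposition}\label{nets}
If $\Gamma$ is Schaefer, then $\LG$ has an adequate net.
\end{proposition}
\begin{proof}
A \emph{case split} of a sentence is a pair $(\vec A,S)$ of one of two kinds. Either $\vec A$ is a single term of the sentence and $S=\{0,1\}$, or the sentence is $\exists\neg R(\vec A)$ and $S$ is the complement of $R$. By lemma~\ref{cons}, $\Sigma$ is inconsistent if and only if one of its sentences has a case split such that $U\wedge(\vec A=t)$ is unsatisfiable for every $t\in S$.

Take constants $c^0,c^1$ and atoms $A^0,A^1,A^*$ for each term, and put
\[h(\vec A,t)=c^0\ot A_1^{t_1}\ot\dots\ot A_k^{t_k}.\]
We first define \emph{basic} transitions with two properties.
\begin{itemize}
\item[(1)] If the basic transitions of $\Sigma$ lead from $h(\vec A,t)$ to $c^1$, then $U\wedge(\vec A=t)$ is unsatisfiable.
\item[(2)] If $\Sigma$ is inconsistent, then for some case split they lead from $h(\vec A,t)$ to $c^1$ for every $t\in S$, with bounded charges.
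\end{itemize}

\emph{Horn, dual Horn and bijunctive cases.} For each clause $l_1\vee\dots\vee l_q$ of its matrix and each $i$, a universal sentence has the transition
\[c^0\ot\bigotimes_{j\neq i}\bar l_j\lo c^0\ot l_i.\]
For each of its terms $A$ and each $b\in\{0,1\}$, every sentence has
\[A^b\lo A^b\ot A^b,\qquad c^0\ot A^0\ot A^1\lo c^1,\qquad c^1\ot A^b\lo c^1.\]
A solution of $U\wedge(\vec A=t)$, with $c^0$ true and $c^1$ false, satisfies $h(\vec A,t)$ and all these transitions classically. This proves (1).

For (2), lemma~\ref{prop} gives a case split for which propagation reaches a conflict in every case. Follow the propagation, which uses each clause transition at most once. Before each such firing duplicate the literals it consumes, at the charge of the same sentence. At the conflict pass to $c^1$, and then erase the remaining literals. Charge each erasure to the sentence which produced the literal or supplied the case split. All charges are bounded.

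\emph{Affine case.} Let $a,b$ range over the integers modulo $2$. For each equation $A_1+\dots+A_q=e$ of its matrix, a universal sentence has
\[c^a\lo c^{a+e}\ot A_1^*\ot\dots\ot A_q^*.\]
For each of its terms $A$, every sentence has
\[c^a\ot A^b\lo c^{a+b}\ot A^*,\qquad c^a\ot A^b\lo c^a,\qquad c^a\ot A^*\ot A^*\lo c^a.\]
Suppose $\alpha$ solves $U\wedge(\vec A=t)$. Give $c^a$ weight $a$, give $A^*$ weight $\alpha(A)$, and give $A^b$ weight $0$. The only atoms $A^b$ in a run are the initial ones, for which $b=\alpha(A)$. So every firing preserves the total weight modulo $2$. Since $h(\vec A,t)$ has weight $0$ and $c^1$ has weight $1$, (1) follows.

For (2), if $U\wedge(\vec A=t)$ is unsatisfiable, some of its equations add up to $0=1$. Fire once the transition of each of these, the one for $A_i=t_i$ being $c^a\ot A_i^{t_i}\lo c^{a+t_i}\ot A_i^*$. Erase the other initial literals. What remains is $c^1$ and an even number of each $A^*$. Cancel these in pairs, charging each cancellation to a sentence which produced one of the pair.

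\emph{The net.} Let $m=2^k$, with $k$ the largest arity in $\Gamma$. Take $m$ disjoint copies of all atoms and basic transitions. Let $I$ be a new constant, and let $O$ be the product of the $m$ copies of $c^1$. For each of its case splits, a sentence also has a transition $I\lo g_1\ot\dots\ot g_m$. Here $g_j$ is the $j$th copy of $h(\vec A,t)$ for the $j$th tuple $t\in S$, or the $j$th copy of $c^1$ if $j>|S|$. A run from $I$ to $O$ begins with one such transition and then proceeds independently in the $m$ copies. Thus (1) gives (a), and (2) gives (b).
\end{proof}

\section{Syllogistics without a bounded reading}\label{none}
We show that two parts of a multiplicative proof can exchange only a limited amount of information.

\begin{definition}
Take a cut-free proof with atomic axioms, and colour each formula of its end sequent red or blue. Every formula occurrence in the proof is part of one of these and inherits its colour. The \emph{skeleton} of the proof is its underlying ordered tree with the following labels. An inner node carries the name of the rule and the colour of its principal formula. A leaf carries the colours of the left and right sides of the axiom and, only if these differ, the atom.
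\end{definition}

\begin{lemma}\label{splice}
Let $\Delta_1,\Theta_1\vdash F$ and $\Delta_2,\Theta_2\vdash F$ have proofs with the same skeleton, where the $\Delta_i$ are red and the $\Theta_i$ and $F$ are blue. Then $\Delta_1,\Theta_2\vdash F$ is provable.
\end{lemma}
\begin{proof}
The skeleton determines the colour of the succedent at every node. So at each node the red formulas of the first proof and the blue formulas of the second make up a sequent. At a leaf of one colour this is one of the two given axioms. At a leaf of two colours both axioms have the same atom, so it is again an axiom.

Consider an inner node whose principal formula is red. In the first proof, the rule decomposes that formula and distributes the other red formulas among the premises. In the second proof, the rule only distributes the blue formulas among the premises. Together these give an instance of the same rule. The blue case is symmetric, so the new sequents form a proof.
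\end{proof}

\begin{definition}
A \emph{gate system} is a finite set $\Phi$ of equations $w=\neg(u\wedge v)$ among Boolean variables, not necessarily distinct. A language \emph{simulates gates} if there are finite sets of sentences $K$ and $N(u,v,w)$ such that, for every $\Phi$, the set $K\cup N(\Phi)$ is consistent exactly when $\Phi$ has a solution. Here $N(\Phi)$ is the union of one instance of $N$ for each equation. The variables of $\Phi$ serve as terms not in $K$, and the terms of $N$ other than $u,v,w$ and those of $K$ are new in each instance.
\end{definition}

\begin{proposition}\label{lower}
Suppose a language simulates gates. For every sound reading there is $c>0$ such that, for all large $n$, some inconsistent set of $O(n^2)$ sentences has no refutation of multiplicity less than $c\log n$.
\end{proposition}
\begin{proof}
Take $3n$ \emph{inputs} $x_i,y_i,z_i$, for $1\leq i\leq n$. For each set $X$ of exactly $n^2$ triples of indices put
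\[\varphi_X=\bigvee_{(i,j,k)\in X}x_i\wedge y_j\wedge z_k.\]
There are $\binom{n^3}{n^2}\geq n^{n^2}$ such sets. If $X\neq Y$, then $\varphi_X\wedge\neg\varphi_Y$ is satisfiable: make true just the three inputs of a triple in $X\setminus Y$.

For $b\in\{0,1\}$ there is a gate system $\Phi_X^b$ of size $O(n^2)$ which is solvable at exactly those values of the inputs where $\varphi_X=b$. Indeed $\varphi_X$ has a circuit of that size, and the output can be fixed because $w=\neg(w\wedge u)$ means $w=1$, $u=0$. By first negating each input twice, we arrange that it occurs in only one equation of the system. Put
\[\Sigma_X=N(\Phi_X^1),\qquad \Sigma'_X=K\cup N(\Phi_X^0),\]
drawing the auxiliary terms of the two families from disjoint supplies. Then $\Sigma_X\cup\Sigma'_Y$ is inconsistent if and only if $X=Y$.

Suppose every $\Sigma_X\cup\Sigma'_X$ has a refutation of multiplicity at most $\mu$, where $\mu\geq1$. Choose a proof of each. Colour red the formulas charged to members of $\Sigma_X$, and blue the others and the goal. Distinct $X,Y$ give distinct skeletons, since otherwise lemma~\ref{splice} would refute the consistent set $\Sigma_X\cup\Sigma'_Y$.

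We count the skeletons. The end sequent has $O(\mu n^2)$ symbols, and no rule duplicates anything, so the tree has $O(\mu n^2)$ nodes. The atom at a leaf of two colours is a constant, or belongs to a term of $K$, or belongs to an input. There are boundedly many atoms of the first two kinds. So, if we omit the names of the input atoms, the labels come from a fixed alphabet and there are $2^{O(\mu n^2)}$ labelled trees. The red formulas of the end sequent contain only $O(\mu n)$ occurrences of input atoms. Hence the omitted names can be restored in $2^{O(\mu n\log n)}$ ways. Altogether $n^{n^2}\leq 2^{O(\mu n^2)}$, that is, $\mu=\Omega(\log n)$.
\end{proof}

\begin{theorem}\label{main}
The following are equivalent.
\begin{itemize}
\item[(i)] $\Gamma$ is Horn, dual Horn, bijunctive or affine.
\item[(ii)] $\LG$ has an exact reading in RLL.
\item[(iii)] $\LG$ has a bounded reading in RLL.
\end{itemize}
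If they fail, every sound reading which refutes all inconsistent sets needs multiplicity $\Omega(\log N)$ on some set of at most $N$ sentences.
\end{theorem}
\begin{proof}
Propositions~\ref{nets} and~\ref{exact} lead from (i) to (ii), and (ii) implies (iii). If (i) fails, $\Gamma$ defines $w=\neg(u\wedge v)$ by theorem~\ref{post}. It also contains a relation which is neither empty nor full. Turn the conjuncts of the definition into universal sentences, with $Z_0,Z_1$ for $0,1$. With the set $K$ of lemma~\ref{constants} they simulate gates, so proposition~\ref{lower} applies.
\end{proof}

\begin{remark}
The negative half uses only that rules distribute their contexts and duplicate nothing. Its proof therefore applies also to classical multiplicative linear logic, with or without weakening.
\end{remark}

\section{Diagrams and proof-nets}\label{diagrams}
\begin{definition}
A \emph{diagram} for $\Sigma$ is a finite graph, with parallel edges allowed. Each vertex is labelled by a sentence of $\Sigma$, and each edge by a term occurring at both its ends. Its \emph{multiplicity} is the largest number of vertices with the same label.

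Its \emph{content} is the set of sentences obtained by replacing, at each vertex $v$, each term $A$ by a new term $(A,C)$, where $C$ is the set of vertices reachable from $v$ along edges labelled $A$. The diagram is \emph{conclusive} if its content is inconsistent.

It is \emph{one-dimensional} if its vertices can be put on a line and its edges drawn above the line without crossings, that is, if it is outerplanar. It is \emph{two-dimensional} if it is planar. We say that $\LG$ has \emph{bounded diagrams} of a given dimension if, for some $\mu$, every inconsistent set has a conclusive diagram of that dimension and of multiplicity at most $\mu$.
\end{definition}

A set with a conclusive diagram is inconsistent, because a model of it yields a model of the content. We shall often use that each term of the content occurs at a connected set of vertices.

\begin{example}
In~\cite{Pagnan}, the syllogism Barbara is verified on the chain $S\to M\to P$. Joining its two ends to ``Some $S$ is not $P$'' gives a triangle with edges $S,M,P$, which is a conclusive one-dimensional diagram.
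\end{example}

The next lemma extracts a diagram from the axiom links of any refutation.

\begin{lemma}\label{links}
Consider a cut-free proof, with atomic axioms, of a refutation $G_1,\dots,G_n\vdash F$ in a sound reading. Take a vertex for each $G_i$, labelled by the sentence it is charged to. Take an edge labelled $A$ for each axiom which links an atom of $A$ in two different $G_i$. This diagram is conclusive.
\end{lemma}
\begin{proof}
Rename the terms in each $G_i$ as in the content. The two atoms of every axiom are renamed alike, so the proof remains a proof. As the reading is schematic, it now refutes the content, which is inconsistent by soundness.
\end{proof}

By the \emph{Lambek calculus} we mean the version of RLL without exchange, with $G\lo H$ as the left division $G\backslash H$ and with empty antecedents allowed. Its axiom links do not cross~\cite{Roorda}, so for its proofs lemma~\ref{links} gives one-dimensional diagrams.

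\begin{proposition}\label{lambek}
If $\Gamma$ is bijunctive, $\LG$ has a sound reading in which all inconsistent sets have refutations of bounded multiplicity that are provable, suitably ordered, in the Lambek calculus. Hence $\LG$ has bounded one-dimensional diagrams.
\end{proposition}
\begin{proof}
The goal is $\bot$, and the atoms of $A$ are $A^0,A^1$. Let $R(\vec A)$ have the clauses $l_i\vee m_i$, for $1\leq i\leq q$. Assign to $\forall R(\vec A)$ the formulas $\bar l_i\lo m_i$ and $\bar m_i\lo l_i$. Assign to $\exists\neg R(\vec A)$ all formulas
\[G_1\ot\dots\ot G_q\lo\bot,\qquad G_i\in\{\bar l_i\lo m_i,\ \bar l_i\lo l_i,\ \bar m_i\lo m_i\}.\]
To every sentence containing $A$ assign also $(A^0\lo A^1)\ot(A^1\lo A^0)\lo\bot$.

Given a model of $\Sigma$, form a Kripke model with a root and, above it, one leaf for each individual. No atom holds at the root. At a leaf, $\bot$ holds and so do the literals true of that individual. The implications between literals assigned to universal sentences hold everywhere. Every other assigned formula holds at the leaves, and its antecedent fails at the root; for $G_1\ot\dots\ot G_q$ this is because the witness falsifies some clause. So all the assigned formulas hold at the root and $\bot$ does not. This proves soundness.

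Now regard the implications assigned to universal sentences as edges between literals. Propagation is reachability, and the edges are closed under contraposition. A path from $l$ to $m$, listed in order, proves $l\lo m$ in the Lambek calculus. Let $\Sigma$ be inconsistent. If $U$ is unsatisfiable, lemma~\ref{prop} and contraposition give paths from some $A^0$ to $A^1$ and back. Otherwise $U$ implies $R(\vec A)$ for some $\exists\neg R(\vec A)$ in $\Sigma$. Then each $\{\bar l_i,\bar m_i\}$ leads to a conflict, which gives a path proving one of the three choices of $G_i$. In either case, list the paths one after another and then the appropriate formula ending in $\bot$. Simple paths give bounded multiplicity.
\end{proof}

\begin{proposition}\label{spider}
If $\Gamma$ is $\IHm$ or $\IHp$, then $\LG$ has bounded two-dimensional diagrams. If $\Gamma$ is degenerate, it has bounded one-dimensional diagrams.
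\end{proposition}
\begin{proof}
By duality assume $\IHm$. In an unsatisfiable set of such clauses, there is a negative clause each of whose terms is reached from a positive unit clause by a simple path of implications. Otherwise, making just the reachable terms true would satisfy the set.

Let $\Sigma$ be inconsistent. If $U$ is unsatisfiable, take a vertex for the negative clause and a new vertex for each use of a clause on each path, labelled by the sentences the clauses come from. Join consecutive vertices by the term they pass on. The result is a conclusive tree.

Otherwise take one vertex $p$ for a sentence $\exists\neg R(\vec A)$ whose matrix is incompatible with $U$. For each $t\notin R$, carry out the construction for $U\wedge(\vec A=t)$, using $p$ for all the unit clauses $A_i=t_i$ and omitting loops. The content then excludes every case $t$ at $p$, so the diagram is conclusive. Deleting $p$ leaves a forest. A forest is outerplanar, so the diagram is planar. The multiplicity is bounded, since there are boundedly many simple paths.

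In the degenerate case the paths contain no implications, and the whole diagram is a forest up to parallel edges.
\end{proof}

To prove that there are no further cases, we turn a planar diagram into a short search for a violated constraint.

\begin{lemma}\label{search}
Fix a conclusive two-dimensional diagram for a set of sentences of $\LG$, with $m$ vertices. For an unknown valuation of the terms of its content, one can find a vertex with false matrix by asking adaptively for the values of $O(\sqrt m)$ terms.
\end{lemma}
\begin{proof}
We maintain a set $W$ of vertices with two properties. The matrices at $W$ have no common solution extending the answers so far, and every unasked term occurring in $W$ occurs only in $W$. The set of all vertices will do at first, since the content has no one-element model.

By the planar separator theorem~\cite{LT}, $W$ splits into $W_1,W_2,S$, with no edges between $W_1$ and $W_2$, with $|W_i|\leq\frac23|W|$ and with $|S|\leq\sqrt{8|W|}$. Ask for all terms at $S$, and stop if a matrix there is false. Otherwise, by connectedness, each unasked term occurring in $W$ is confined to $W_1$ or to $W_2$. So one of these can replace $W$. The process must stop, since $W$ shrinks and cannot become empty. The numbers of questions are bounded by a geometric series with sum $O(\sqrt m)$.
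\end{proof}

The \emph{depth} of an unsatisfiable system of constraints is the least number of adaptive questions which always suffices to learn the values of all variables in some violated constraint. The next lemma is known, see~\cite{U87,U11}; we include the arguments.

\begin{lemma}\label{deep}
In each of the three cases of theorem~\ref{post}(ii) and for arbitrarily large $N$, there is an unsatisfiable system of at most $N$ constraints of the indicated kind, on variables and constants, of depth $\Omega(N/\log N)$.
\end{lemma}
\begin{proof}
In the pebble game on a directed acyclic graph, one may remove any pebble, or put a pebble on a vertex all of whose predecessors carry one. By~\cite{PTC}, there are such graphs with $N$ vertices and indegree at most $2$ in which reaching some vertex $z$ takes $\Omega(N/\log N)$ pebbles. For each non-source $w$ with predecessors $u,v$, possibly equal, take $u\wedge v\to w$. Replace the sources by $1$ and $z$ by $0$. This system is unsatisfiable.

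Suppose a search has at most $e$ questions left, and the vertices answered $1$ carry pebbles. We claim that $e+3$ further pebbles suffice to reach $z$ or a vertex answered $0$. At the end of the search, the violated constraint shows this. If the next question is $v$, follow the strategy for the answer $0$. Either it succeeds, or it reaches $v$. In the latter case keep the pebble on $v$, remove the other new ones, and follow the strategy for the answer $1$. This proves the claim and hence the bound. The case $z\to x\vee y$ is dual.

For equations, take cubic expanders on $N$ vertices, in which every set $S$ of at most $N/2$ vertices has at least $\varepsilon|S|$ outgoing edges~\cite{HLW}. Put a variable on each edge. Require the sum at one vertex to be $1$, and at all others $0$. This system is unsatisfiable. As long as fewer than $\varepsilon N/2$ edges have been asked, the unasked edges leave a component with more than $N/2$ vertices. The equations of a component are solvable exactly when their right sides, adjusted by the answers, have sum $0$. An adversary can keep all the other components solvable. In a small component it answers according to a solution. When a piece splits off the large component, it chooses the answer which gives that piece sum $0$. So no violated equation is found with fewer than $\varepsilon N/2$ questions.
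\end{proof}

\begin{theorem}\label{plane}
$\LG$ has bounded two-dimensional diagrams if and only if $\Gamma$ is bijunctive, $\IHm$ or $\IHp$. In every other case there are, for arbitrarily large $N$, inconsistent sets of $O(N)$ sentences whose conclusive two-dimensional diagrams, if any, have multiplicity $\Omega(N/\log^2N)$.
\end{theorem}
\begin{proof}
Sufficiency is given by propositions~\ref{lambek} and~\ref{spider}. In every other case, take a system $\Phi$ from lemma~\ref{deep} whose relations $\Gamma$ defines. Replace each constraint by the universal sentences of its definition, with new auxiliary terms and with $Z_0,Z_1$ for $0,1$. Add $K$. By lemma~\ref{constants}, this gives an inconsistent set $\Sigma$ of size $O(N)$.

Extend each valuation of the variables of $\Phi$ to the terms of $\Sigma$ as follows. Give $Z_b$ the value $b$. Give the auxiliary terms of a constraint values which depend only on its three arguments, and which satisfy its definition whenever the constraint holds. The value of any term can then be found by three questions about $\Phi$. The matrices of $K$ are always true, so a false matrix points to a violated constraint.

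Given a conclusive two-dimensional diagram with $m$ vertices, let $(A,C)$ have the value of $A$, and apply lemma~\ref{search}. It shows that $\Phi$ has depth $O(\sqrt m)$. Hence $m=\Omega(N^2/\log^2N)$, and some sentence labels $\Omega(N/\log^2N)$ vertices.
\end{proof}

The obstruction in one dimension does not depend on multiplicity.

\begin{proposition}\label{theta}
Suppose that $R\in\Gamma$ is not bijunctive, and that some $T\in\Gamma$ has a projection on two places which contains $00$ and $11$ but not $10$. Then some inconsistent set of $\LG$ has no conclusive one-dimensional diagram.
\end{proposition}
\begin{proof}
Some tuple $t\notin R$ satisfies all the clauses with at most two literals implied by $R$. Thus on any two places $t$ agrees with a member of $R$. Let $E(A,B)$ be the sentence $\forall T$ with $A,B$ in the two given places and new terms elsewhere. With $k$ the arity of $R$, let $\Sigma$ consist of
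\[\exists\neg R(\vec A),\qquad\forall R(\vec B),\qquad E(A_i,B_i),\quad E(B_i,A_i)\quad(1\leq i\leq k).\]
This set is inconsistent. Say that the last two sentences, and their terms, have \emph{index} $i$. For each $i$ and $b$, fix a valuation of the terms of index $i$ which satisfies both matrices and has $A_i=B_i=b$. For $s\in\{0,1\}^k$, let $\alpha_s$ combine these valuations with $b=s_i$. We apply $\alpha_s$ also to renamed terms.

Take a one-dimensional diagram for $\Sigma$. Any $\alpha_s$ with $s\in R$ satisfies all universal matrices of its content. By lemma~\ref{cons}, it remains to satisfy them together with the matrix at any given particular vertex $p$.

Let $P$ be the component of $p$ in the subgraph of particular vertices, and let $Q$ be the set of neighbours of $P$ outside $P$. All vertices of $Q$ carry sentences $E$. Let $H$ be a component of what remains after deleting $P\cup Q$. Its outside neighbours lie in $Q$. There are at most two of them: otherwise contracting $P$ and $H$ would give a minor $K_{2,3}$, which an outerplanar graph does not have. Choose $s(H)\in R$ agreeing with $t$ on the indices of these neighbours.

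Use $\alpha_t$ on $P\cup Q$, and $\alpha_{s(H)}$ on each $H$. A term of the content occurring both inside and outside $H$ occurs, by connectedness, at a neighbour of $H$. So $\alpha_{s(H)}$ and $\alpha_t$ agree on it. We have thus defined a single valuation, and it satisfies the matrix at $p$ and all universal matrices. The diagram is not conclusive.
\end{proof}

\begin{theorem}\label{line}
$\LG$ has bounded one-dimensional diagrams if and only if $\Gamma$ is bijunctive or degenerate. If $\LG$ contains ``Each $A$ is $B$'' and $\Gamma$ is not bijunctive, some inconsistent set has no conclusive one-dimensional diagram of any multiplicity.
\end{theorem}
\begin{proof}
Sufficiency is given by propositions~\ref{lambek} and~\ref{spider}, and the last claim by proposition~\ref{theta}. For necessity, by theorem~\ref{plane} we may assume that $\Gamma$ is $\IHm$ or $\IHp$. In the presentation of each relation, discard tautologies, and replace a clause $\neg x\vee y$ by $\neg x$ or by $y$ whenever the relation implies that literal. If $\Gamma$ is not degenerate, some clause $\neg x\vee y$ remains. The projection on its two places contains $00$ and $11$ but not $10$. By proposition~\ref{theta}, $\Gamma$ is then bijunctive.
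\end{proof}

\begin{remark}
Abrusci's criterion makes a proof-net without crossings the counterpart of a perfect syllogism. Suppose $\LG$ contains ``Each $A$ is $B$''. By lemma~\ref{links}, proposition~\ref{lambek} and theorem~\ref{line}, it has a sound reading which refutes every inconsistent set in the Lambek calculus if and only if $\Gamma$ is bijunctive. In this sense, reduction to a perfect form is possible exactly when the universal sentences are conjunctions of De Morgan's.
\end{remark}

\section{Extension to relational syllogistics}\label{relational}
In the fragments of~\cite{PHM}, terms are nouns $p,q,\dots$ or verbs $r$, the latter denoting binary relations. A bar denotes complement, and $t$ now stands for $r$ or $\bar r$. The expression $\exists(q,t)$ holds of whatever is $t$-related to some $q$, and $\forall(q,t)$ of whatever is $t$-related to every $q$.

Up to notational variants, the sentences of $\Rel$ are $\forall(p,c)$, ``each $p$ is $c$'', and $\exists(p,c)$, ``some $p$ is $c$'', where $c$ is one of $q$, $\bar q$, $\exists(q,t)$, $\forall(q,t)$. The fragment $\Rel^\dagger$ allows complemented nouns everywhere, $\Rel^*$ allows $\exists(q,r)$ and $\forall(q,r)$ as subjects, and $\Rel^{*\dagger}$ contains both. The fragments $\mathcal S$ and $\mathcal S^\dagger$ are the traditional syllogistic and De Morgan's.

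A \emph{path condition} on $\Sigma$ asserts that there are terms $x_1,\dots,x_m$ of $\Sigma$ meeting a fixed non-empty list of requirements, in which every $x_i$ occurs. A requirement says either that a given sentence in the $x_i$ belongs to $\Sigma$, or that there is a possibly empty path from $x_i$ to $x_j$ in a given directed graph. The sentences of $\Sigma$ contribute the edges of such a graph schematically, between their own terms.

\begin{lemma}\label{paths}
If inconsistency in a language is equivalent to a finite disjunction of path conditions, the language has an adequate net.
\end{lemma}
\begin{proof}
Let $I,O$ be constants, and use otherwise separate atoms for each disjunct. Take a constant $g_i$ for each $x_i$, a constant $e$ for each requirement, and an atom $A^o$ for each term $A$ and each occurrence $o$ of a variable in a requirement. Every sentence has the transitions $I\lo\bigotimes g_i$ and $\bigotimes e\lo O$. For each of its terms $A$ of the appropriate sort it has $g_i\lo\bigotimes A^o$, with $o$ ranging over the occurrences of $x_i$.

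For a membership requirement with occurrences $o_j$, each sentence of the required form, with terms $A_j$, has $\bigotimes A_j^{o_j}\lo e$. For a path requirement from $o$ to $o'$, each sentence has $A^o\lo B^o$ for each edge it contributes, and $A^o\ot A^{o'}\lo e$ for each of its terms.

A run from $I$ to $O$ chooses one disjunct and one value for each $x_i$, and then verifies every requirement. Conversely, if a disjunct holds, simple paths give a run which fires each transition at most once.
\end{proof}

\begin{theorem}\label{six}
The fragments $\mathcal S$, $\mathcal S^\dagger$ and $\Rel$ have exact readings in RLL. The fragments $\Rel^\dagger$, $\Rel^*$ and $\Rel^{*\dagger}$ have no bounded reading.
\end{theorem}
\begin{proof}
Theorem~\ref{main} covers $\mathcal S$ and $\mathcal S^\dagger$. For $\Rel$ we use a canonical model, as in~\cite{PHM}. Given $\Sigma$, the \emph{type} of a set of expressions is its closure under passing from $p$ to $c$ whenever $\forall(p,c)\in\Sigma$. There are two kinds of \emph{seeds}. The first are the sets $\{p,c\}$ with $\exists(p,c)\in\Sigma$. The second are the sets $\{q\}$ with $q$ reachable from a noun $q_0$ such that $q_0$ or some $\exists(q_0,t)$ belongs to a seed of the first kind. Here there is an edge from $p$ to $q$ for each $\forall(p,q)$ and each $\forall(p,\exists(q,t))$ in $\Sigma$.

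In every model of $\Sigma$, the type of each seed is satisfied by some individual. If such a type contains $\exists(q,t)$, then $\{q\}$ is a seed. We claim that $\Sigma$ is inconsistent exactly when there are types $a,b$ of seeds for which one of the following holds:
\begin{itemize}
\item[(1)] $q,\bar q\in a$;
\item[(2)] $\forall(q,t),\forall(q',\bar t)\in a$ and $q,q'\in b$;
\item[(3)] $\exists(q,t),\forall(q',\bar t)\in a$ and $q'$ is in the type of $\{q\}$.
\end{itemize}
Each of these excludes a model. Suppose none holds. If there are no seeds, make all nouns empty. Otherwise take individuals $(\sigma,+)$ and $(\sigma,-)$ for each seed $\sigma$, belonging to just the nouns in its type. Let $r(x,y)$ hold exactly when the type of $x$ contains $\forall(q,r)$ with $y$ in $q$, or contains $\exists(q,r)$ with $y=(\{q\},+)$. Every individual then satisfies its type. For $q$, $\forall(q,r)$ and $\exists(q,r)$ this is by construction. For $\bar q$ it follows from the failure of (1), and for $\forall(q,\bar r)$ from that of (2) and (3). For $\exists(q,\bar r)$ the individual $(\{q\},-)$ is a witness, since (3) fails. So we have a model of $\Sigma$, proving the claim.

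Being a seed, and belonging to the type of a given seed, are finite disjunctions of conditions on membership in $\Sigma$ and on paths. Hence so are (1)--(3), and lemma~\ref{paths} and proposition~\ref{exact} give an exact reading.

For the other fragments we simulate gates, with $K$ empty. Following an idea of~\cite{MG}, we count a noun as true when it is non-empty. The equation $w=\neg(u\wedge v)$ is the conjunction of $u\vee w$, $v\vee w$ and $\neg(u\wedge v\wedge w)$. Express $u\vee w$ by $\forall(\bar u,w)$ in $\Rel^\dagger$, and by $\forall(\forall(u,r_1),\exists(w,r_2))$ in $\Rel^*$. Treat $v\vee w$ likewise. Express the last conjunct by
\[\forall(u,\forall(v,r)),\quad\forall(\exists(v,r),p),\quad\forall(p,\forall(w,r_3)),\quad\forall(p,\forall(w,\bar r_3)),\]
where $p$ and the verbs are new. In $\Rel^\dagger$ the second sentence may be written $\forall(\bar p,\forall(v,\bar r))$. In any model these sentences force the equation. Conversely, a solution of a gate system gives a one-element model: take $r_1,r_3$ empty and $r_2$ full, and give $p$ and $r$ the value $u\wedge v$. Proposition~\ref{lower} now applies to $\Rel^\dagger$, $\Rel^*$ and $\Rel^{*\dagger}$.
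\end{proof}

\section{Conclusions and further work}
For the syllogistics $\LG$ and with bounded reuse, one-dimensional diagrams, two-dimensional diagrams and multiplicative linear logic have strictly increasing ranges, which theorems~\ref{line}, \ref{plane} and~\ref{main} describe completely. A second dimension, as Pagnan proposed, does enlarge the scope of diagrams in our sense. Without crossings, however, it does not reach all that linear logic reaches.

Two questions remain open. Our exact readings use auxiliary atoms and treat a conclusion through its contradictory. We do not know which Schaefer syllogistics have an exact translation using the same formula on both sides of a sequent; by remark~\ref{twosided}, no other $\LG$ has one. Nor do we know whether the logarithmic bound in theorem~\ref{main} can be improved without a complexity-theoretic hypothesis.

\begin{thebibliography}{99}\small
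\bibitem{Abrusci} V.~M. Abrusci. Syllogisms and linear logic. Preprint; results cited as reported in~\cite{Pagnan}.
\bibitem{ATJ} A.~Akbar Tabatabai and R.~Jalali. Proof complexity of linear logics. arXiv:2601.22393, 2026.
\bibitem{CKZ} N.~Creignou, P.~Kolaitis and B.~Zanuttini. Structure identification of Boolean relations and plain bases for co-clones. \emph{J. Comput. System Sci.} 74, 2008.
\bibitem{DS} A.~Das and L.~Stra\ss burger. On linear rewriting systems for Boolean logic and some applications to proof theory. \emph{Log. Methods Comput. Sci.} 12(4), 2016.
\bibitem{EIS} S.~Even, A.~Itai and A.~Shamir. On the complexity of timetable and multicommodity flow problems. \emph{SIAM J. Comput.} 5, 1976.
\bibitem{Geiger} D.~Geiger. Closed systems of functions and predicates. \emph{Pacific J. Math.} 27, 1968.
\bibitem{GSS} J.-Y. Girard, A.~Scedrov and P.~J. Scott. Bounded linear logic: a modular approach to polynomial-time computability. \emph{Theoret. Comput. Sci.} 97, 1992.
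\bibitem{HLW} S.~Hoory, N.~Linial and A.~Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.} 43, 2006.
\bibitem{Jerabek} E.~Je\v r\'abek. The ubiquity of conservative translations. \emph{Rev. Symb. Log.} 5, 2012.
\bibitem{JP} D.~S. Johnson and H.~O. Pollak. Hypergraph planarity and the complexity of drawing Venn diagrams. \emph{J. Graph Theory} 11, 1987.
\bibitem{Kanovich} M.~I. Kanovich. The complexity of Horn fragments of linear logic. \emph{Ann. Pure Appl. Logic} 69, 1994.
\bibitem{Krajicek} J.~Kraj\'\i\v cek. Interpolation theorems, lower bounds for proof systems, and independence results for bounded arithmetic. \emph{J. Symbolic Logic} 62, 1997.
\bibitem{KN} E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.
\bibitem{LP} O.~Lemon and I.~Pratt. On the insufficiency of linear diagrams for syllogisms. \emph{Notre Dame J. Formal Logic} 39, 1998.
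\bibitem{LT} R.~J. Lipton and R.~E. Tarjan. A separator theorem for planar graphs. \emph{SIAM J. Appl. Math.} 36, 1979.
\bibitem{MG} D.~A. McAllester and R.~Givan. Natural language syntax and first-order inference. \emph{Artificial Intelligence} 56, 1992.
\bibitem{Pagnan} R.~Pagnan. Syllogisms in rudimentary linear logic, diagrammatically. \emph{J. Log. Lang. Inf.} 22, 2013. arXiv:1302.7111.
\bibitem{PTC} W.~J. Paul, R.~E. Tarjan and J.~R. Celoni. Space bounds for a game on graphs. \emph{Math. Systems Theory} 10, 1977.
\bibitem{Post} E.~L. Post. \emph{The Two-Valued Iterative Systems of Mathematical Logic}. Princeton University Press, 1941.
\bibitem{PHM} I.~Pratt-Hartmann and L.~S. Moss. Logics for the relational syllogistic. \emph{Rev. Symb. Log.} 2, 2009. arXiv:0808.0521.
\bibitem{Roorda} D.~Roorda. \emph{Resource Logics: Proof-Theoretical Investigations}. PhD thesis, University of Amsterdam, 1991.
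\bibitem{Schaefer} T.~J. Schaefer. The complexity of satisfiability problems. In \emph{Proc. 10th ACM Symposium on Theory of Computing}, 1978.
\bibitem{Szeider} S.~Szeider. Homomorphisms of conjunctive normal forms. \emph{Discrete Appl. Math.} 130, 2003.
\bibitem{U87} A.~Urquhart. Hard examples for resolution. \emph{J. ACM} 34, 1987.
\bibitem{U11} A.~Urquhart. The depth of resolution proofs. \emph{Studia Logica} 99, 2011.
\end{thebibliography}
\end{document}
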